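# Long-Step Interpolatron: Acceleration by Interpolation and the Memory It Requires

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpolatron forms each iterate as a fixed convex combination of the last $m$ gradient steps. It is known to converge linearly on $L$-smooth, $\mu$-strongly convex functions when the learning rate is below $2/L$, but in that range it cannot accelerate. We remove this restriction and study the best worst-case rate $\rho_m$ over all learning rates and mixing coefficients. For all $m\ge1$ and $\kappa=L/\mu\ge4$ we prove that $1-\rho_m=\Theta(\min\{m/\kappa,1/\sqrt\kappa\})$, and we give explicit nonnegative coefficients that attain this order globally. As $m/\sqrt\kappa$ grows, $\rho_m$ approaches $1-1/\sqrt\kappa$, the optimal rate of all first-order methods, but never reaches it. We determine the exact exponent of the remaining gap, which is $\kappa^{-1/2}\exp(-(1/2+o(1))m/\sqrt\kappa)$ for large $\kappa$.

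## 1. Introduction

Training a model by regularized empirical risk minimization leads to a problem of the form

$$\min_{x\in\mathbb R^d}f(x).$$

With smooth convex losses and weight decay, $f$ is $L$-smooth and $\mu$-strongly convex. The cost of a gradient method is then governed by the condition number $\kappa=L/\mu$. Gradient descent contracts the distance to the minimizer at rate $1-2/(\kappa+1)$, and Nesterov's extrapolation (Nesterov, 1983) improves this to $1-\Theta(1/\sqrt\kappa)$. The triple momentum method (Van Scoy et al., 2018) has rate

$$\rho_*=1-1/\sqrt\kappa,$$

which no first-order method can improve in high dimension (Drori and Taylor, 2022).

Xie et al. (2018) proposed to interpolate instead. Their method, Interpolatron, is

$$x_t=\sum_{i=1}^m\alpha_i\big(x_{t-i}-\beta\nabla f(x_{t-i})\big),\qquad \alpha_i\ge0,\quad\sum_{i=1}^m\alpha_i=1,\quad\beta>0. \tag{1}$$

They observed acceleration on deep residual networks. Their Theorem 4 states that (1) converges linearly, at an unspecified rate, if $\max\{|1-\beta\mu|,|1-\beta L|\}<1$. This hypothesis makes each gradient step a contraction. Contraction also underlies the global theorem of Chen and Kelley (2019) for Anderson mixing with nonnegative coefficients. However, the rate of (1) is never better than $\min\{1,1-\beta\mu\}$, so the hypothesis excludes acceleration. In a similar spirit, Luner and Grimmer (2024) showed that averaging the output of short-step gradient descent does not improve its worst case.

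Local results suggest that more is possible. Dmitrishin and Khamitova (2013) showed that averaging $m$ past values of a map can stabilize a fixed point with a negative multiplier of size $\Theta(m^2)$. Epperlein and Wirth (2026) described the stability region of uniform moving averages of linear maps. For (1), such results concern only quadratic objectives or a neighborhood of the minimizer. The distinction matters, since the heavy ball tuned for quadratics can fail to converge on other strongly convex functions (Lessard et al., 2016).

In this paper we show that interpolation accelerates globally, and we determine how much memory this takes. Let $\rho_m(\kappa)$ be the best worst-case rate of (1). We prove that there are absolute constants $c,C>0$ such that

$$\frac{1-e^{-cm/\sqrt\kappa}}{\sqrt\kappa}\ \le\ 1-\rho_m(\kappa)\ \le\ \frac{1-e^{-Cm/\sqrt\kappa}}{\sqrt\kappa}\qquad(m\ge1,\ \kappa\ge4). \tag{2}$$

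We also find the exact exponent as $m/\sqrt\kappa\to\infty$. To our knowledge, neither a global accelerated rate for (1) nor this dependence on the memory was known.

Several of our tools come from earlier work. The convergence criterion is the weighted off-by-one inequality of Lessard et al. (2016), used in the frequency domain as in Van Scoy et al. (2018) and Gannot (2022). The bound on quadratics starts from a gain-margin argument (see Ugrinovskii et al., 2023). The general lower bound starts from the alternative between a multiplier of the type of Zames and Falb (1968) and a slowly converging mixture of spirals. This alternative appears in Pokutta and Stellato (2026) for Nesterov's method and in Pasechnyuk-Vilensky and Takáč (2026) for stationary linear methods. The latter paper also proves a rigidity property of triple momentum at fixed memory. What we add is a finite nonnegative kernel that satisfies the criterion, and a quantitative lower bound, uniform in the memory, showing that no such kernel does essentially better.

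Section 2 defines the coefficients, and Section 3 explains where they come from. Section 4 states the rates, and Section 5 concludes. The proofs are in the appendices.

## 2. Long-Step Interpolatron

We assume $\kappa\ge4$ throughout. Algorithm 1 is the iteration (1) with a particular choice of $\alpha$ and $\beta$. Its parameter $\ell$ sets the target rate $\rho=\sqrt{1-\ell/\kappa}$.

---

**Algorithm 1** Long-step Interpolatron

**Input:** a real $\ell\in[2,2\sqrt\kappa-1)$, an integer $m\ge4k$ where $k=\lceil\ell\rceil$, and points $x_0,\dots,x_{m-1}$.

1. Set $\displaystyle s=\frac{\ell-1}{\ell+1},\quad \rho=\sqrt{1-\ell/\kappa},\quad a=\frac{s}{\sqrt{2+2s/\rho^2}-1}$.
2. Let $c_j$ be the sum of the coefficients of degree at least $j$ in
$$B(w)=w^{m-3k}\Big(\frac{1+w+\dots+w^{k-1}}k\Big)^3.$$
3. Set $p_j=(j+1)c_{j+2}a^j+s\,j\,c_{j+1}a^{j-1}$ for $1\le j\le m$.
4. Set $\alpha_j=p_j/\sum_{i=1}^mp_i$ and $\beta=(1+\sum_{i=1}^mp_i)/L$.
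5. **for** $t=m$ to $T$ **do** compute $x_t$ by (1).

**Output:** $x_T$.

---

The coefficients are nonnegative and do not depend on $t$. Each iteration needs one new gradient.

For arbitrary $\alpha$ and $\beta$ in (1), let $\rho(\alpha,\beta)$ be the infimum of all $\rho>0$ for which some constant $C$ satisfies

$$\|x_t-x^*\|\le C\rho^t\max_{0\le j<m}\|x_j-x^*\| \tag{3}$$

for all $t$, all dimensions, all $L$-smooth $\mu$-strongly convex $f$, and all initial points. Here $x^*$ is the minimizer. We put

$$\rho_m(\kappa)=\inf_{\alpha,\beta}\rho(\alpha,\beta).$$

Zero coefficients are allowed, so $\rho_m$ is nonincreasing in $m$.

Requiring $f\in C^2$, as Xie et al. (2018) do, does not change these rates. Convolution with a narrow smooth kernel preserves $\mu$ and $L$, and it moves the minimizer and any finite piece of a trajectory arbitrarily little. It does matter that $C$ is independent of $f$. Van Scoy and Lessard (2025) study the other convention.

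## 3. Motivation and Explanation

This section is informal, and the proofs use only its notation. Scale $f$ so that $L=1$ and $\mu=q=1/\kappa$, and define

$$A(z)=\sum_{i=1}^m\alpha_iz^i,\qquad P=1+(\beta-1)A,\qquad D=1-(1-\beta q)A,\qquad W=P/D. \tag{4}$$

The polynomials $P$ and $D$ describe the iteration on quadratics of curvature $1$ and $q$. We have $W(0)=1$, $W(1)=\kappa$ and $P(1)=\beta$.

The method has rate $\rho$ if $(1-\rho^2z)W(z)$ has positive real part on $|z|\le1/\rho$. A natural candidate is therefore

$$W(z)=\frac{1+sz}{(1-sz)(1-\rho^2z)}. \tag{5}$$

At the endpoint $s=\rho=\rho_*$, this is the transfer function of the triple momentum method. A related family of slower methods was given by Cyrus et al. (2018).

One function $W$ has many representations (4), one for each $\beta$, if $A$ is allowed to be a power series. For small $\beta$ the coefficients of $A$ change sign. For $\beta$ near $1/\mu$ they are nonnegative. This agrees with the description of acceleration through averages of the long steps $x-\nabla f(x)/\mu$ (Bubeck et al., 2015; Drusvyatskiy et al., 2018).

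The fastest decay compatible with nonnegativity occurs when the two poles of $A$ merge, which gives $P(z)=(1+sz)/(1-az)^2$. For triple momentum and large $\kappa$ this means

$$\beta\approx\frac8{9\mu},\qquad\alpha_j\approx\frac{9j}{4\kappa}\,e^{-3j/(2\sqrt\kappa)}.$$

An iterate that is $j$ steps old may be $e^{j/\sqrt\kappa}$ times farther from the minimizer than the current one. Discarding the iterates older than $m$ should therefore cost about $e^{-m/(2\sqrt\kappa)}$. The factors $c_j$ in Algorithm 1 make the cutoff gradual, which keeps powers of $\kappa$ out of this cost.

The lower bound reverses this reasoning. Every nearly optimal method has $W$ close to (5). Nonnegativity then forces $A$ to be close to a function with a nearby pole, and a polynomial can approximate such a function only if its degree is large.

## 4. Convergence Rates

The statements below, together with (2), form the main result, Theorem 9.

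### 4.1 Short Memory

For all $m\ge1$ and $\kappa\ge4$,

$$\min\Big\{\frac m{48\kappa},\frac3{8\sqrt\kappa}\Big\}\le1-\rho_m(\kappa)\le\min\Big\{\frac{10m}\kappa,\frac1{\sqrt\kappa}\Big\}. \tag{6}$$

The speed-up over gradient descent is thus proportional to the memory until $m$ is of order $\sqrt\kappa$. The limit $10m/\kappa$ already holds on one-dimensional quadratics. In particular, two-step and three-step interpolation gain at most a constant factor in the worst case.

For the methods that give the left side of (6), the constant in (3) is polynomial in $\kappa$. They reduce the initial distance by a factor $\epsilon$ in

$$O\big((\kappa/m+\sqrt\kappa)\log(\kappa/\epsilon)\big)$$

iterations. For comparison, the best predetermined stepsize schedules for gradient descent need order $\kappa^{0.786\ldots}\log(1/\epsilon)$ iterations (Altschuler and Parrilo, 2025; Jeong and Hong, 2026). For large $\kappa$, a constant learning rate with memory $\kappa^{0.22}$ is already faster.

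### 4.2 Long Memory

Define the normalized gap and the number $\chi$ by

$$\Delta_m(\kappa)=\sqrt\kappa\,\big(\rho_m(\kappa)-\rho_*\big),\qquad\chi=\sqrt{2+2/\rho_*}-1.$$

The function $\sqrt\kappa\log\chi$ is positive and continuous on $[4,\infty)$ and tends to $1/2$. Hence it lies between two positive absolute constants. We prove that $\Delta_m>0$ for every $m$, and that

$$\Delta_m(\kappa)=\chi^{-(1+o(1))m}\qquad\text{as }m/\sqrt\kappa\to\infty,\text{ uniformly in }\kappa\ge4. \tag{7}$$

If also $\kappa\to\infty$, this reads

$$\rho_m(\kappa)=1-\frac1{\sqrt\kappa}+\frac1{\sqrt\kappa}\exp\Big(-\big(\tfrac12+o(1)\big)\frac m{\sqrt\kappa}\Big).$$

So, as $\kappa\to\infty$ and $\Delta\to0$, memory $(2+o(1))\sqrt\kappa\log(1/\Delta)$ is necessary and sufficient for the rate $1-(1-\Delta)/\sqrt\kappa$. Algorithm 1 attains the exponent in (7).

## 5. Concluding Remarks

Fixed convex combinations of gradient steps can come arbitrarily close to the optimal first-order rate, provided that the steps are long. We have determined the order of the best rate for every memory length and the exact exponent of its approach to the optimum.

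The result also measures the price of forbidding extrapolation. Triple momentum attains $\rho_*$ with a two-step recurrence, whereas (1) needs a window of order $\sqrt\kappa$ to reach the same order.

We have not optimized the constants in (6), and the leading constant for $m\ll\sqrt\kappa$ remains open. The analysis assumes exact gradients and known $\mu$ and $L$. It does not cover the stochastic nonconvex experiments of Xie et al. (2018).

## Appendix A. Proof of Convergence

After scaling and translation, we assume that $f:\mathbb R^d\to\mathbb R$ is

- differentiable with $1$-Lipschitz gradient,
- strongly convex with constant $q=1/\kappa\le1/4$,
- minimized at $x^*=0$.

To a point $x$ we associate

$$u=\nabla f(x)-qx,\qquad y=x-\nabla f(x),\qquad\text{so that}\quad x=\frac{u+y}{1-q}.$$

A power series in $z$ acts on sequences by convolution, with $z$ as the unit delay. Since $(1-q)(x-\beta\nabla f(x))=(1-\beta)u+(1-\beta q)y$, the iteration (1) is equivalent to

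$$(Pu+Dy)_t=0\qquad(t\ge m). \tag{8}$$

The first two lemmas are standard.

**Lemma 1** *For each such $f$ there is a closed convex function $\psi\ge0$, with $\psi(0)=0$, such that $u\in\partial\psi(y)$ for every $x$. Conversely, for each such $\psi$ there is an $f$ as above for which every pair $u\in\partial\psi(y)$ is the pair associated with $x=(u+y)/(1-q)$.*

**Proof** The function $\phi=f-f(0)-\frac q2\|\cdot\|^2$ is convex and $(1-q)$-smooth, and $u=\nabla\phi(x)$. Hence $\Psi=(1-q)\phi^*-\frac12\|\cdot\|^2$ is closed and convex, and $y=(1-q)x-u\in\partial\Psi(u)$. Take $\psi=\Psi^*$. The case $x=0$ gives $0\in\partial\psi(0)$ and $\psi(0)=0$.

For the converse, take

$$f(x)=\frac q2\|x\|^2+\frac1{1-q}\min_y\Big\{\psi(y)+\frac12\|(1-q)x-y\|^2\Big\}.$$

The second term is a rescaled Moreau envelope. It is convex and $(1-q)$-smooth, and its gradient at $(u+y)/(1-q)$ is $u$ whenever $u\in\partial\psi(y)$. ∎

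**Lemma 2** *Let $\beta\ge1$, $0<\rho<1$ and $0<\omega\le1$. Put $H(z)=D(z)/((1-\rho^2z)P(z))$. If $|P|\ge\omega$ and $\operatorname{Re}H\ge\omega$ on $|z|\le1/\rho$, then (3) holds with*

$$C=\frac{40\beta^2\sqrt m\,\rho^{-2m}}{\omega^3(1-\rho)}.$$

**Proof** Extend all sequences by zero to negative times. Write $\langle u,v\rangle_T=\sum_{t=0}^T\rho^{-2t}\langle u_t,v_t\rangle$, with norm $\|\cdot\|_T$. Put $v_t=y_t-\rho^2y_{t-1}$. By Lemma 1,

$$\langle u_t,v_t\rangle\ge\psi(y_t)-\psi(\rho^2y_{t-1})\ge\psi(y_t)-\rho^2\psi(y_{t-1}).$$

The weighted sum telescopes, so $\langle u,v\rangle_T\ge0$.

Let $e=Pu+Dy$, so that $u=-Hv+P^{-1}e$. Both $H$ and $P^{-1}$ are power series, so we may truncate their inputs after time $T$ and apply Parseval's identity on $|z|=1/\rho$. This gives

$$\omega\|v\|_T^2\le\langle Hv,v\rangle_T\le\langle P^{-1}e,v\rangle_T\le\omega^{-1}\|e\|_T\|v\|_T.$$

The absolute values of the coefficients of $P$ sum to at most $3\beta$, and the same holds for $D$. Therefore

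$$\|y\|_T\le\frac{\|v\|_T}{1-\rho}\le\frac{\|e\|_T}{\omega^2(1-\rho)},\qquad\|u\|_T\le\frac{\|e\|_T+3\beta\rho^{-m}\|y\|_T}\omega.$$

By (8), $e_t=0$ for $t\ge m$. Since $\|u_t\|,\|y_t\|\le\|x_t\|$, we get $\|e\|_T\le6\beta\sqrt m\,\rho^{-m}\max_{j<m}\|x_j\|$. The claim follows from $\rho^{-T}\|x_T\|\le\frac43(\|u\|_T+\|y\|_T)$. ∎

**Lemma 3** *In Algorithm 1, put $r=a/\rho$ and $\sigma=1-(\ell+1)/(2\sqrt\kappa)\in(0,1)$. Then $r\le e^{-1/\ell}$. If*

$$200\,(m/k)^2\,r^{m-4k}\le\sigma, \tag{9}$$

*then the hypotheses of Lemma 2 hold with $\omega=\sigma/(60k)$.*

**Proof** *The parameters.* Since $\ell\ge2$,

$$\rho^2-s^2=\frac{4\ell}{(\ell+1)^2}\big(1-(1-\sigma)^2\big)\ge\frac{16\sigma}{9k},\qquad\text{so}\qquad1-\frac s\rho\ge\frac{8\sigma}{9k}. \tag{10}$$

Put $\xi=\sqrt s/\rho\ge1/\sqrt3$. Squaring shows that $\xi\le\sqrt{2+2\xi^2}-1\le\sqrt2\,\xi$. Hence

$$\gamma:=\frac{a^2}{s\rho^2}=\frac{\xi^2}{(\sqrt{2+2\xi^2}-1)^2}\in[\tfrac12,1],\qquad r=\sqrt{\gamma s}\le\sqrt s\le e^{-1/\ell}.$$

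The definition of $a$ gives $\gamma(2s+\rho^2)=s+2a$. Comparing coefficients, we obtain

$$(1-az)^2=\gamma(1-sz)(1-\rho^2z)+(1-\gamma)(1+sz). \tag{11}$$

*The cutoff.* Let $E=B+(1-w)B'$ and

$$S(w)=\sum_{j\ge0}(j+1)c_{j+2}w^j=\frac{d}{dw}\,\frac{1-B(w)}{1-w}=\frac{1-E(w)}{(1-w)^2}.$$

Since $m-3k\ge2$, we have $E(0)=0$ and $S(0)=1$. Steps 3 and 4 of the algorithm say that $P(z)=(1+sz)S(az)$ and $\beta=P(1)>1$.

For $0\le j\le3$ put $B_j=(1-w)^jB$. This polynomial has degree at most $m$, and its coefficients have $\ell^1$ norm at most $(2/k)^j$. Differentiation gives

$$E=2B+B_1',\qquad(1-w)E=3B_1+B_2',\qquad(1-w)^2E'=6B_1+6B_2'+B_3''.$$

With $n=m/k\ge4$, the $\ell^1$ norms of these three polynomials are at most $3n$, $6n/k$ and $15n^2/k$. Each is divisible by $w^{m-4k}$, because $k\ge2$. By (9), $|E|\le1/250$ on $|w|\le r$.

Write $1/S=(1-w)^2+N$, where $N=(1-w)^2E/(1-E)$. Then $N(0)=0$, and on $|w|\le r$,

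$$|N'|\le\frac{2|(1-w)E|}{|1-E|}+\frac{|(1-w)^2E'|}{|1-E|^2}\le\frac{20n^2}k\,r^{m-4k}\le\frac\sigma{10k}. \tag{12}$$

*The criterion.* Let $|z|\le1/\rho$. By (10),

$$|P(z)|=\frac{|1+sz|\,|1-E(az)|}{|1-az|^2}\ge\frac{8\sigma}{9k}\cdot\frac15\ge\omega.$$

By (11),

$$\frac1{P(z)}=\gamma\frac{(1-sz)(1-\rho^2z)}{1+sz}+1-\gamma+\frac{N(az)}{1+sz}.$$

At $z=1$ the first term on the right equals $\gamma q$. Together with (4), this yields

$$\frac{\beta-1}\beta\,\frac{D(z)}{P(z)}=\frac{1-q}{P(z)}-\frac1{P(1)}+q=\frac{(1-q)\gamma(1-sz)(1-\rho^2z)+R(z)}{1+sz},$$

where

$$R(z)=(1-q)\big(N(az)-N(a)\big)-N(a)\Big(q+\frac{s(z-1)}{1+s}\Big).$$

The inequality $|w-\rho|\le|1-\rho w|$ on the unit disc gives $\rho|z-1|\le|1-\rho^2z|$. Also $q\le(1-\rho^2)/2\le1-\rho\le|1-\rho^2z|$, and $a,s\le\rho$. Thus (12) implies

$$|R(z)|\le\frac{3\sigma}{10k}\,|1-\rho^2z|.$$

On the other hand, $(1-q)\gamma\ge3/8$ and

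$$\operatorname{Re}\frac{1-sz}{1+sz}=\frac{1-|sz|^2}{|1+sz|^2}\ge\frac{1-s/\rho}{|1+sz|}.$$

Using (10) once more,

$$\frac{\beta-1}\beta\operatorname{Re}H(z)\ge\frac1{|1+sz|}\Big(\frac\sigma{3k}-\frac{3\sigma}{10k}\Big)\ge\frac\sigma{60k}.\qquad∎$$

**Theorem 4** *Under (9), Algorithm 1 satisfies (3) with $\rho=\sqrt{1-\ell/\kappa}$. Moreover:*

*(i) If $\ell=k$ is an integer in $[2,\sqrt\kappa]$ and $m=18k$, then (9) holds, and the constant in (3) is $\kappa^{O(1)}$.*

*(ii) The left inequality in (6) holds for all $m\ge1$.*

*(iii) There are absolute constants $C,\tau_0$ such that $\Delta_m(\kappa)\le C\tau^2\chi^{-m}$ whenever $\tau=m/\sqrt\kappa\ge\tau_0$.*

**Proof** The first claim combines Lemmas 2 and 3.

(i) Here $\sigma\ge1/4$, and the left side of (9) is at most $200\cdot18^2e^{-14}<1/4$. In Lemma 2 we have $\beta\le2m^2$, $\omega\ge1/(240k)$, $1-\rho\ge1/\kappa$ and $\rho^{-2m}\le e^{36k^2/\kappa}\le e^{36}$.

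(ii) Let $h=\min\{m/18,\sqrt\kappa\}$. We must show that $1-\rho_m\ge3h/(8\kappa)$. If $h<3$, gradient descent gives $1-\rho_m\ge2/(\kappa+1)$, which suffices. Otherwise apply (i) with $k=\lfloor h\rfloor\ge3h/4$ and use $1-\rho\ge k/(2\kappa)$.

(iii) Let $\tau\ge8$ and $0<\sigma\le1/\tau$, and choose $\ell=2(1-\sigma)\sqrt\kappa-1$. Then $\sqrt\kappa\le\ell\le k\le2\sqrt\kappa$, so $m\ge4k$. We have

$$\rho^2=\rho_*^2+\frac{2\sigma}{\sqrt\kappa},\qquad s=1-\frac1{(1-\sigma)\sqrt\kappa}.$$

Hence both $\rho$ and $s$ are within $2\sigma/\sqrt\kappa$ of $\rho_*$.

Now $1/r=(\sqrt{2\rho^2+2s}-\rho)/s$. This expression equals $\chi$ at $s=\rho=\rho_*$, and its logarithm is Lipschitz on $[1/3,1]^2$. Thus $\log(1/r)=\log\chi+O(\sigma/\sqrt\kappa)$. It follows that $r^m=O(\chi^{-m})$ and $r^{-4k}=O(1)$.

The left side of (9) is therefore at most $C_0\tau^2\chi^{-m}$, with $C_0$ absolute. Take $\sigma=C_0\tau^2\chi^{-m}$, which is at most $1/\tau$ for large $\tau$. Then (9) holds and $\Delta_m\le2\sigma$. ∎

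## Appendix B. Proof of Optimality

We keep the normalization of Appendix A, but $\alpha$ and $\beta$ are now arbitrary parameters of (1). Call $(\kappa,m,\alpha,\beta,\rho)$ *admissible* if $\kappa\ge4$ and $\rho(\alpha,\beta)<\rho<1$.

**Lemma 5** *For an admissible tuple, $P$ and $D$ have no zeros in $|z|\le1/\rho$. Moreover, $1-\rho<\beta q$ and $1-\rho\le10m/\kappa$.*

**Proof** On $f(x)=\lambda x^2/2$ with $q\le\lambda\le1$, a zero $z$ of

$$1-(1-\beta\lambda)A=\frac{(\lambda-q)P+(1-\lambda)D}{1-q}$$

gives the trajectories $\operatorname{Re}z^{-t}$ and $\operatorname{Im}z^{-t}$. So every zero has $|z|>1/\rho$. Hence $P$ and $D$ do not vanish on the disc, and $W$ omits $(-\infty,0]$ there. Harnack's inequality for $\operatorname{Re}\sqrt W$ gives

$$0<W(z)\le\Big(\frac{1+\rho z}{1-\rho z}\Big)^2\qquad(0\le z\le1). \tag{13}$$

Let $m_0=\sum_ii\alpha_i\in[1,m]$. Jensen's inequality gives $A(z)\ge z^{m_0}$ for $z>0$. Since $D(1/\rho)>0$,

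$$\beta q>1-1/A(1/\rho)\ge1-\rho^{m_0}\ge1-\rho.$$

Put $w=m/(m+1)$. If $\rho\le w$, then (13) at $z=1$ gives $\kappa(1-\rho)\le4m+2\le10m$.

Otherwise let $z=w/\rho<1$. From $1/W-q=(1-q)(1-A)/P$ and $P(z)\ge\beta A(z)$, we obtain

$$\frac\kappa{W(z)}\le1+\frac{z^{-m_0}-1}{1-\rho^{m_0}}\le1+\frac{z^{-m}-1}{1-\rho^m}=\frac{w^{-m}-1}{\rho^{-m}-1}.$$

The second inequality holds because $(z^{-t}-1)/t$ increases in $t$ and $(1-\rho^t)/t$ decreases. Using (13) and $\rho^{-m}-1\ge m(1-\rho)$, we get

$$\kappa(1-\rho)\le m\,(2+1/m)^2\big((1+1/m)^m-1\big).$$

The factor multiplying $m$ is $9$ for $m=1$, is below $8$ for $m=2$, and is at most $(7/3)^2(e-1)<10$ for $m\ge3$. ∎

The next lemma uses the Spitzer–Baxter identity (Feller, 1971, Section XVIII.3) in the following form. Let $(p_j)_{j\in\mathbb Z}$ be nonnegative with sum at most $1$, and let $p^{*n}$ be its convolution powers. Then, for $|v|<1$,

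$$1-\exp\Big(-\sum_{n\ge1}\frac1n\sum_{j\ge1}p_j^{*n}v^j\Big)$$

is the generating function of the first strictly positive value of the possibly killed random walk with step law $p$. In particular, it belongs to the class $\Pi$ of power series with zero constant term and nonnegative coefficients of sum at most $1$.

**Lemma 6** *For an admissible tuple there are $\pi_+,\pi_-\in\Pi$ and an analytic function $F$ on the unit disc, with real coefficients, $F(0)=1$ and $\operatorname{Re}F\ge0$, such that*

$$W(z)=F(\rho z)\,\frac{1-\pi_-(\rho^2z)}{1-\pi_+(\rho^2z)}\qquad(|z|<1/\rho). \tag{14}$$

*Consequently $\rho(\alpha,\beta)\ge\rho_*$.*

**Proof** *Existence of a multiplier.* Let $\mathcal H$ be the set of series $h(w)=\sum_{j\ne0}h_jw^j$ with

$$h_j\ge0,\qquad\sum_jh_j\rho^j\le1,\qquad\sum_jh_j\rho^{-j}\le1.$$

Since $h_j\le\rho^{|j|}$, this is a compact convex set of continuous functions on the unit circle. We claim that some $h\in\mathcal H$ satisfies

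$$\operatorname{Re}\big[(1-h(w))W(w/\rho)\big]\ge0\qquad(|w|=1). \tag{15}$$

Suppose not. Separate the compact convex set of left sides of (15) from the cone of nonnegative continuous functions. This gives a finite positive measure $\nu$ on the circle against which every left side has negative integral. With

$$\xi_j=-\operatorname{Re}\int w^jW(w/\rho)\,d\nu,$$

this says that $\sum_jh_j\xi_j<\xi_0$ for all $h\in\mathcal H$. In particular, $\xi_0>0$.

The two sum constraints are strictly satisfied at $h=0$. By Lagrange duality there are $\lambda_\pm\ge0$ such that

$$\sum_jh_j(\xi_j-\lambda_+\rho^j-\lambda_-\rho^{-j})+\lambda_++\lambda_-\le\xi_0$$

for all finitely supported $h\ge0$. After increasing $\lambda_+$ if necessary, we have

$$\xi_j\le\lambda_+\rho^j+\lambda_-\rho^{-j}\quad(j\in\mathbb Z),\qquad\text{with equality at }j=0.$$

Regard $L^2(\nu;\mathbb C)$ as a real Hilbert space, and set $u_t=(\rho/w)^t$ and $y_t=-W(w/\rho)u_t$. These sequences satisfy (8), and

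$$\langle u_j,y_i\rangle=\rho^{i+j}\xi_{j-i}\le\lambda_+\rho^{2j}+\lambda_-\rho^{2i},$$

with equality for $i=j$. Fix $T$. On the finite-dimensional span of the $u_t,y_t$ with $0\le t\le T$, define

$$\psi(y)=\max\Big\{0,\ \max_{0\le j\le T}\big(\langle u_j,y\rangle-\lambda_+\rho^{2j}\big)\Big\}.$$

Then $\psi\ge0=\psi(0)$. At $y_i$ the maximum is attained by $j=i$, so $u_i\in\partial\psi(y_i)$. By Lemma 1, the points $x_t=(u_t+y_t)/(1-q)$ form a trajectory of (1) up to time $T$. They satisfy $\|x_t\|=\rho^t\|x_0\|$, and $x_0\ne0$ because $\langle u_0,y_0\rangle>0$. As $T$ is arbitrary, this contradicts $\rho(\alpha,\beta)<\rho$ and proves (15).

*Factorization.* We have $\sum_jh_j\le2/(\rho+\rho^{-1})<1$. So on the circle

$$1-h(w)=\exp\Big(-\sum_{j\in\mathbb Z}\gamma_jw^j\Big),\qquad\gamma_j=\sum_{n\ge1}\frac{h_j^{*n}}n,$$

with absolute convergence. Apply the Spitzer–Baxter identity to the step laws $(h_j\rho^{-j})_j$ and $(h_{-j}\rho^{-j})_j$. This gives $\pi_\pm\in\Pi$ with

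$$\exp\Big(-\sum_{j\ge1}\gamma_{\pm j}w^j\Big)=1-\pi_\pm(\rho w)\qquad(|w|\le1).$$

On the circle, therefore,

$$1-h(w)=e^{-\gamma_0}\,|1-\pi_-(\rho w)|^2\,\frac{1-\pi_+(\rho w)}{1-\pi_-(\rho w)}.$$

Define $F$ by (14). It is analytic on the closed unit disc. By (15) its real part is nonnegative on the circle, and hence inside.

Finally, $F(\rho)\le(1+\rho)/(1-\rho)$ and $\pi_+(\rho^2)\le\rho^2$. So $\kappa=W(1)\le(1-\rho)^{-2}$, that is, $\rho\ge\rho_*$. Let $\rho$ decrease to $\rho(\alpha,\beta)$. ∎

For an admissible tuple we now write

$$\varepsilon=1-\rho\in(0,\tfrac12),\qquad\delta=1-\kappa\varepsilon^2\in(0,1),$$

$$Z=qW,\qquad Z_1(z)=\frac{\varepsilon^2(1+\rho z)}{(1-\rho z)(1-\rho^2z)}\big(1-\pi_-(\rho^2z)\big).$$

**Lemma 7** *Suppose that $\delta\le1/7$ and $|z|\le\rho^{-\eta}$.*

*(i) If $0\le\eta<2$, then $|\pi_-(\rho^2z)|\le\delta^{1-\eta/2}$.*

*(ii) If $0\le\eta<1$, then $|Z(z)-Z_1(z)|\le C_\eta\delta$, where $C_\eta$ depends only on $\eta$.*

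**Proof** Put $F_0(w)=(1+w)/(1-w)$ and $J(v)=(1-\pi_+(v))/(1-v)=\sum_{j\ge0}J_jv^j$. Then $1=J_0\ge J_1\ge\dots\ge0$. Equation (14) at $z=1$ becomes

$$1-\delta=\frac{F(\rho)}{F_0(\rho)}\cdot\big(1-\pi_-(\rho^2)\big)\cdot\frac1{J(\rho^2)}.$$

Each factor lies in $(0,1]$, so each is at least $1-\delta$. By Hölder's inequality,

$$|\pi_-(\rho^2z)|\le\pi_-(\rho^{2-\eta})\le\pi_-(\rho^2)^{1-\eta/2}\le\delta^{1-\eta/2}.$$

This proves (i).

For (ii), use $J_{2j-1},J_{2j}\le J_j$ to get

$$|J(\rho^2z)-1|\le J(\rho)-1\le(1+\rho^{-1})\big(J(\rho^2)-1\big)\le\frac{3\delta}{1-\delta}\le\frac12. \tag{16}$$

Since $F$ has real coefficients, the Herglotz representation gives a probability measure $\nu$ on $[0,4]$ with

$$F=\int F_t\,d\nu(t),\qquad F_t(w)=\frac{1-w^2}{(1-w)^2+tw}.$$

We have $1-F_t(\rho)/F_0(\rho)=t\rho/(\varepsilon^2+t\rho)\ge\frac13\min\{1,t/\varepsilon^2\}$. Hence

$$\int\min\{1,t/\varepsilon^2\}\,d\nu\le3\delta.$$

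With $t=2-2\cos\theta$, the function $F_t(w)$ is the average of $F_0(we^{\pm i\theta})$, and its denominator is $(1-we^{i\theta})(1-we^{-i\theta})$. Therefore

$$|F_t(w)-F_0(w)|\le\min\Big\{\frac4{1-|w|},\frac{2t}{(1-|w|)^3}\Big\}.$$

At $w=\rho z$ we have $1-|w|\ge1-\rho^{1-\eta}\ge(1-\eta)\varepsilon$. Integration gives

$$\varepsilon F(\rho z)=\varepsilon F_0(\rho z)+O_\eta(\delta),\qquad\varepsilon F_0(\rho z)=O_\eta(1).$$

Insert this and (16) into

$$Z(z)=\frac1{1-\delta}\cdot\varepsilon F(\rho z)\cdot\frac\varepsilon{1-\rho^2z}\cdot\frac{1-\pi_-(\rho^2z)}{J(\rho^2z)}.$$

Since $|1-\rho^2z|\ge\varepsilon$, claim (ii) follows. ∎

**Lemma 8** *For every $\theta\in(0,1)$ there is $\delta_\theta>0$ such that every admissible tuple with $\delta\le\delta_\theta$ satisfies $m\log\chi\ge\theta\log(1/\delta)$.*

**Proof** Otherwise there is a sequence of admissible tuples with $\delta\to0$ and $m\log\chi<\theta\log(1/\delta)$. We suppress the sequence index. Since $\log\chi$ is bounded, we may pad $\alpha$ with zeros so that

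$$m\log\chi\sim\theta\log(1/\delta). \tag{17}$$

Put $b=\beta q$. Passing to a subsequence, assume that $\varepsilon\to\bar\varepsilon\in[0,1/2]$ and $b\to\bar b\in[0,\infty]$. Bars will always denote limits. Thus $\bar\rho=1-\bar\varepsilon$, and $q=\varepsilon^2/(1-\delta)\to\bar\varepsilon^2$.

*Step 1: rescaling.* We use the variable $\zeta$ defined by $z=1+\varepsilon\zeta$. For $r\ge0$ put

$$\Lambda(r)=\lim\frac{\log(1+\varepsilon r)}{\log(1/\rho)}.$$

This function is continuous and strictly increasing, and $\Lambda(1/\bar\rho)=1$. It equals $r$ if $\bar\varepsilon=0$. On the disc $|z|\le1+\varepsilon r$, Lemma 7 gives, uniformly,

$$\pi_-(\rho^2z)\to0\quad\text{if }\Lambda(r)<2,\qquad Z-Z_1=O(\delta)\quad\text{if }\Lambda(r)<1. \tag{18}$$

Define $\zeta_*=3/2$ if $\bar\varepsilon=0$, and otherwise define $\zeta_*$ by $\bar\rho(1+\bar\varepsilon\zeta_*)=\sqrt{2+2/\bar\rho}-1$. In both cases

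$$\lim\frac{\log\chi}{\log(1/\rho)}=\Lambda(\zeta_*)-1\in(0,1). \tag{19}$$

For $\bar\varepsilon=0$ this follows from $\sqrt\kappa\log\chi\to1/2$. For $\bar\varepsilon>0$ it follows from $\rho_*\to\bar\rho$ and $1<\sqrt{2+2/\bar\rho}-1<1/\bar\rho$.

Introduce the polynomials

$$Q_1(\zeta)=1+\rho z,\qquad Q_2(\zeta)=(1-\rho\zeta)(1+\rho-\rho^2\zeta),\qquad g(w)=w(2+\rho-\rho^2w).$$

Their coefficients converge. Since $\varepsilon^2Q_2=(1-\rho z)(1-\rho^2z)$, expansion gives

$$Z_1=\frac{Q_1}{Q_2}\big(1-\pi_-(\rho^2z)\big),\qquad Q_1-\varepsilon^2Q_2=\rho g(z),\qquad Q_1-Q_2=\rho g(\zeta). \tag{20}$$

From (4),

$$Z=\frac{q+(b-q)A}{1+(b-1)A},\qquad A=\frac{Z-q}{b-q+(1-b)Z}. \tag{21}$$

If $b>1$ and $z\ge1$ is real, then $A(z)\ge1$, so $Z(z)\le b/(b-1)$. But for $0\le\zeta<1/\bar\rho$ we have $Z\to\bar Q_1/\bar Q_2$, which is unbounded on that interval. Hence $\bar b\le1$.

*Step 2: nonnegativity locates a pole.* By (18), (20) and (21), uniformly near $\zeta=0$,

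$$\frac{A(1+\varepsilon\zeta)-1}b=\frac{Z-1}{(Z-q)-b(Z-1)}\ \longrightarrow\ G(\zeta)=\frac{\bar g(\zeta)}{V(\zeta)},$$

where

$$V(\zeta)=\bar g(1+\bar\varepsilon\zeta)-\bar b\,\bar g(\zeta)=\bar g(1)+\big(\bar\varepsilon\bar g'(1)-\bar b(2+\bar\rho)\big)\zeta+\bar\rho^2(\bar b-\bar\varepsilon^2)\zeta^2.$$

Here $\bar g(1)\ge2$ and $\bar g'(1)\ge1$. Since all $\alpha_i$ are nonnegative, so are the Taylor coefficients of $G$ at $0$. Nonnegativity of the coefficient of $\zeta^2$ means that

$$\bar b(2+\bar\rho)^2\ge\bar\rho^2\bar g(1)+(2+\bar\rho)\bar\varepsilon\bar g'(1)\ge2-\bar\rho+\bar\rho^2\ge\tfrac74.$$

As $\bar\varepsilon^2(2+\bar\rho)^2\le25/16$, we conclude that $\bar b>\bar\varepsilon^2$.

So $V$ is a quadratic with positive leading and constant coefficients. The rational function $G$ is nonconstant and bounded at infinity, so it has a pole. By Pringsheim's theorem on power series with nonnegative coefficients, it has a positive real pole. Hence $V$ has two positive roots $\zeta_0\le\zeta_1$. We claim that

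$$1/\bar\rho\le\zeta_0\le\zeta_*. \tag{22}$$

The left inequality holds because $\bar\rho V=(\bar b-\bar\varepsilon^2)\bar Q_2+(1-\bar b)\bar Q_1$ is positive on $[0,1/\bar\rho)$.

If $\bar\varepsilon=0$, then $V=2-\bar b\zeta(3-\zeta)$. Its roots sum to $3$, so $\zeta_0\le3/2$. If $\bar\varepsilon>0$, use the increasing affine variable $v=\bar Q_1(\zeta)$, in which

$$\bar\rho\bar\varepsilon^2V=(\bar b-\bar\varepsilon^2)(2-v)(1+\bar\rho-\bar\rho v)+(1-\bar b)\bar\varepsilon^2v.$$

The two roots in $v$ have product $2+2/\bar\rho=\bar Q_1(\zeta_*)^2$. This proves (22).

*Step 3: a meromorphic approximation of $A$.* Replace $Z$ by $Z_1$ in the second formula of (21). The result is $A_1=U_1/V_1$, where

$$\rho U_1=Q_1\big(1-\pi_-(\rho^2z)\big)-qQ_2,\qquad\rho V_1=(b-q)Q_2+(1-b)Q_1\big(1-\pi_-(\rho^2z)\big).$$

Fix $0<r_1<1/\bar\rho$. By (19) and (22), we can fix $r_2>\zeta_0$ with $\Lambda(r_2)<2$, and with $r_2<\zeta_1$ if $\zeta_1>\zeta_0$. Let $\Gamma_j$ be the circle $|1+\varepsilon\zeta|=1+\varepsilon r_j$. Its distance from a real point $\zeta\ge0$ is $|\zeta-r_j|$. So both circles stay a fixed distance from $0$, $\zeta_0$ and $\zeta_1$.

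By (18), uniformly on and inside $\Gamma_2$,

$$U_1=\bar g(1+\bar\varepsilon\zeta)+o(1+|\zeta|^2),\qquad V_1=V+o(1+|\zeta|^2). \tag{23}$$

Thus $|V_1|\ge c(1+|\zeta|^2)$ on both circles, for a constant $c>0$. It follows that $A_1=O(1)$ on $\Gamma_2$. It also follows that $b-q+(1-b)Z_1=\rho V_1/Q_2$ is bounded away from zero on $\Gamma_1$. On $\Gamma_1$, (18) and (21) then give

$$A-A_1=\frac{b(1-q)(Z-Z_1)}{\big(b-q+(1-b)Z\big)\big(b-q+(1-b)Z_1\big)}=O(\delta).$$

By (23) and Rouché's theorem, the zeros of $V_1$ inside $\Gamma_2$, counted with multiplicity, are eventually a point $\zeta_0'\to\zeta_0$ and, if $\zeta_1=\zeta_0$, a second point $\zeta_1'\to\zeta_0$. If $\zeta_1>\zeta_0$, put $\zeta_1'=\zeta_1$.

In either case the maximum principle shows that $V_1/((\zeta-\zeta_0')(\zeta-\zeta_1'))$ tends to the leading coefficient of $V$, uniformly near $\zeta_0$. Hence $(\zeta-\zeta_1')A_1$ has exactly one pole between the circles. It is a simple pole at $\zeta_0'$, and its residue tends to

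$$\frac{\bar g(1+\bar\varepsilon\zeta_0)}{\bar\rho^2(\bar b-\bar\varepsilon^2)}.$$

This limit is positive, because $1\le1+\bar\varepsilon\zeta_0\le\bar\rho^{-2}$.

*Step 4: the degree of $A$.* Let

$$K(\zeta)=(\zeta-\zeta_1')\,\zeta^{-3}\,(1+\varepsilon\zeta)^{-m}.$$

Since $\deg A\le m$, the function $AK$ is analytic outside $\Gamma_1$ and is $O(\zeta^{-2})$ at infinity. Its integral over $\Gamma_1$ therefore vanishes, and the residue theorem gives

$$2\pi i\operatorname{Res}_{\zeta_0'}(A_1K)=\oint_{\Gamma_2}A_1K\,d\zeta+\oint_{\Gamma_1}(A-A_1)K\,d\zeta.$$

On $\Gamma_j$ we have $|K|\le C(1+\varepsilon r_j)^{-m}/(1+|\zeta|^2)$. Every circle satisfies $\oint|d\zeta|/(1+|\zeta|^2)\le\pi$, since this is half its length on the Riemann sphere. Hence, with a constant $C$ independent of the sequence index,

$$|1+\varepsilon\zeta_0'|^{-m}\le C(1+\varepsilon r_2)^{-m}+C\delta(1+\varepsilon r_1)^{-m}.$$

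Put $M=m\log(1/\rho)$, which tends to infinity by (17) and (19). The last inequality becomes

$$e^{-(\Lambda(\zeta_0)+o(1))M}\le e^{-(\Lambda(r_2)+o(1))M}+\delta\,e^{-(\Lambda(r_1)+o(1))M}.$$

The first term on the right is negligible, because $r_2>\zeta_0$. Thus

$$\limsup\frac{\log(1/\delta)}M\le\Lambda(\zeta_0)-\Lambda(r_1).$$

Let $r_1$ increase to $1/\bar\rho$. By (22), the limit superior is at most $\Lambda(\zeta_*)-1$. By (19), this means that $\limsup\log(1/\delta)/(m\log\chi)\le1$, which contradicts (17). ∎

**Theorem 9** *For all $m\ge1$ and $\kappa\ge4$, the best rate of $m$-step Interpolatron satisfies*

$$\min\Big\{\frac m{48\kappa},\frac3{8\sqrt\kappa}\Big\}\le1-\rho_m(\kappa)\le\min\Big\{\frac{10m}\kappa,\frac1{\sqrt\kappa}\Big\},$$

*and (2) holds with absolute constants $c,C>0$. As $m/\sqrt\kappa\to\infty$, uniformly in $\kappa\ge4$,*

$$\rho_m(\kappa)=1-\frac1{\sqrt\kappa}+\frac1{\sqrt\kappa}\Big(\sqrt{2+\frac2{1-1/\sqrt\kappa}}-1\Big)^{-(1+o(1))m}.$$

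**Proof** The first display follows from Theorem 4(ii) and Lemmas 5 and 6.

Every admissible tuple has $\sqrt\kappa(\rho-\rho_*)=1-\sqrt{1-\delta}\ge\delta/2$. Applying Lemma 8 and taking the infimum gives

$$\Delta_m(\kappa)\ge\tfrac12\min\{\delta_\theta,\chi^{-m/\theta}\}\qquad(0<\theta<1). \tag{24}$$

Recall that $m\log\chi$ is comparable to $\tau=m/\sqrt\kappa$. Since $\theta$ can be taken arbitrarily close to $1$, (24) and Theorem 4(iii) prove the second display.

Finally, (2) states that $e^{-C\tau}\le\Delta_m\le e^{-c\tau}$. For $\tau\le1/20$, the first display gives $\Delta_m\ge1-10\tau\ge e^{-20\tau}$. For $\tau>1/20$, the lower bound follows from (24) with $\theta=1/2$ and a large enough $C$. The upper bound follows from Theorem 4(iii) when $\tau$ exceeds a suitable absolute constant, and from $\Delta_m\le1-\min\{\tau/48,3/8\}$ otherwise. ∎
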